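# A universal bound on the inadmissibility of maximum likelihood in truncated monotone likelihood ratio models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_k$ be independent, each from a family with monotone likelihood ratio whose parameter is truncated to a compact interval. Let $T$ be a coordinatewise nondecreasing estimator with values in this box, such as the maximum likelihood estimator. We construct one prior with the following property. For every function $h$ of the parameter with values in a separable metric space, and every competing rule, the error of $h(T)$ is bounded by a sum of $m$ dependent copies of the competitor's error. Here $m$ is an absolute constant. Consequently, for bounded $h$ and a loss equal to the $p$-th power of the distance, no rule improves everywhere on $h(T)$ by more than a factor depending on $p$ alone. For squared error and coordinatewise monotone real $h$, the best factor is 2. Neither the two-sided truncation nor the product form of the parameter space can simply be dropped.

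## List of symbols

| Symbol | Meaning |
|---|---|
| $\Theta$ | truncated parameter space |
| $T$ | monotone estimator of $\theta$ |
| $h$ | function of $\theta$ to be estimated |
| $\delta$ | behavioral decision rule |
| $R$, $r$ | risk function, Bayes risk |
| $\tau$ | stationary prior |
| $q$ | totally positive density on the unit square with uniform marginals |
| $e=(U,V)$ | random point with density $q$ |
| $\Phi(t)$ | crossing probability $\Pr(U\le t<V)$ |
| $\lesssim$ | inequality up to an absolute constant |

## 1. Introduction

Let $X$ have the binomial distribution $B(n;\theta)$, where $\theta$ is known to lie in $[1-P,P]$ with $1/2<P<1$. Warner's randomized response design [17] produces this problem, and the Tilburg report [16] studies it under squared error loss. The maximum likelihood estimator (MLE) $d_1$ is the sample proportion trimmed to the interval. Theorem 5.10 of [16] (see also Moors [12]) shows that in symmetric problems a symmetric rule for a function $h(\theta)$ is inadmissible if it comes too close to the border of the range of $h$. In the binomial case it gives an explicit rule $d_4$ dominating $d_1$.

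Inadmissibility does not say how much is lost by using the MLE. The question becomes pressing when there are many parameters. Suppose that a survey covers $k$ independent strata and we want the largest proportion, a ranking, or a distance from homogeneity. Maximum likelihood answers all these questions by substitution. For large $k$ substitution can be heavily biased, and other rules can have far smaller maximum risk; see Cai and Low [2] and Koltchinskii [9]. Can another rule be far better *at every parameter point*?

We prove that it cannot when the observations are independent, have monotone likelihood ratios, and have parameters ranging over a product of compact intervals. The bound does not depend on the number of parameters, the families, the sample sizes, the truncation points, the bounded function to be estimated, or the metric that measures the error. It covers the maximum norm and the 0–1 loss of a selection problem as well as squared error. A single prior, the stationary distribution of the iterated parametric bootstrap, serves for all these problems at once.

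The general constant is large and we do not optimize it. For squared error and coordinatewise monotone real $h$ the best factor is 2, and $d_4$ itself approaches this factor.

Section 2 states the main theorem and reduces it to a theorem on totally positive densities. Sections 3 to 5 prove that theorem. Section 6 gives the sharp factor, and Section 7 contains counterexamples outside our assumptions.

Border estimators were studied further by Charras and van Eeden [3]. For the truncated binomial problem, Perron [13] gave more rules dominating the MLE, and Marchand and MacGibbon [11] studied minimax rules. The closest earlier result is due to Chatterjee [4]: least squares for a normal mean in a closed convex set cannot be improved everywhere by more than an absolute factor. Chen, Guntuboyina and Zhang [5] extended this to convex penalties and showed that the factor is at least 2. Kur, Putterman and Rakhlin [10] gave a proof by a fixed point argument and allowed noise with Lipschitz concentration. These results concern the mean vector itself under squared Euclidean loss. They allow more general parameter sets than ours, but do not treat arbitrary functions of the parameter, arbitrary metrics, or general monotone likelihood ratio families.

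Several of our tools have precedents. The bootstrap chain is used for bias reduction in [9]. Eaton [7] related admissibility to a chain that alternates between parameter and observation. Comparison of chains by short paths goes back to work such as Diaconis and Saloff-Coste [6]. The device of assembling a long circulation from short ones is familiar from driven lattice systems [14].

## 2. Statistical decision theory

### 2.1. General

A nonnegative function $q(u,v)$ is totally positive of order two (TP2) if
$$q(u,v)\,q(u',v')\ge q(u,v')\,q(u',v)\qquad\text{for } u<u',\ v<v'.$$

**Definition 2.1.** In a *truncated monotone problem*, $\Theta=\Theta_1\times\dots\times\Theta_k$ is a product of compact intervals. The observations $X_1,\dots,X_k$ are real and independent, and $X_j$ has a jointly Borel TP2 density $f_j(x\mid\theta_j)$ with respect to a $\sigma$-finite measure. A *monotone estimator* has the form $T(x)=(T_1(x_1),\dots,T_k(x_k))$, with each $T_j:\mathbb R\to\Theta_j$ nondecreasing.

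One-parameter exponential families are included, with $X_j$ the sufficient statistic of a sample of any size. Their MLE is monotone: in the mean parametrization it is the trimmed sample mean.

**Definition 2.2.** A prior $\tau=\tau_1\otimes\dots\otimes\tau_k$ is *stationary* for $T$ if, for each $j$, $\theta_j\sim\tau_j$ implies $T_j(X_j)\sim\tau_j$.

**Lemma 2.3.** In a truncated monotone problem every monotone estimator has a stationary prior.

*Proof.* The distributions on $\Theta_j$ form a complete lattice under stochastic order. A TP2 family is stochastically increasing. Hence the map from the distribution of $\theta_j$ to that of $T_j(X_j)$ preserves this order. An order-preserving map of a complete lattice into itself has a fixed point (Tarski [15]). ∎

For the truncated binomial MLE, $\tau_j$ is the stationary vector of a positive stochastic matrix. It is unique and gives positive mass to every possible value of the MLE.

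**Theorem 2.4.** There is an absolute even integer $m$ with the following property. Consider any truncated monotone problem, any monotone estimator $T$, and any stationary prior $\tau$. There exist jointly distributed pairs $(\theta^s,X^s)$, $s=0,\dots,m$, each distributed as $(\theta,X)$ under $\tau$, such that almost surely
$$\theta^s=\theta^{s-1}\ \ (s\text{ odd}),\qquad X^s=X^{s-1}\ \ (s\ge2\text{ even}),\qquad \theta^m=T(X^0).$$

Thus a bounded number of moves leads from the true parameter to its estimate, and each move changes the parameter while keeping an observation fixed.

**Corollary 2.5.** Under the assumptions of Theorem 2.4, let $h$ be a Borel map from $\Theta$ into a separable metric space $(A,\rho)$, and let $\delta$ be a behavioral rule with actions in $A$. Write $D_T=\rho(h(\theta),h(T(X)))$, and let $D_\delta$ be the distance from $h(\theta)$ to the action taken by $\delta$. Under $\tau$:

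1. $\mathrm EW(D_T)\le \mathrm EW(mD_\delta)$ for every convex nondecreasing $W\ge0$.
2. $\Pr(D_T>mc)\le m\Pr(D_\delta>c)$ for every $c\ge0$.
3. For the loss $\rho(h(\theta),a)^p$ with $p>0$,
$$r(\tau,h\circ T)\le m^{\max(p,1)}\,r(\tau,\delta).$$

In particular, if $h$ is bounded, then for the loss in (3) and every $\delta$ there is a $\theta\in\Theta$ with
$$R(\theta,h\circ T)\le m^{\max(p,1)}R(\theta,\delta).$$

*Proof.* For each even $s\ge2$, draw one action from $\delta(X^s)$ and use it for both $s-1$ and $s$. Let $D_s$ be the distance from $h(\theta^s)$ to the action used at $s$. Each $D_s$ is distributed as $D_\delta$. The triangle inequality gives
$$\rho\big(h(\theta^0),h(T(X^0))\big)\le D_1+\dots+D_m .$$
Convexity gives (1), and a union bound gives (2). Statement (3) follows from (1) if $p\ge1$, and from subadditivity of $x^p$ if $p<1$. For bounded $h$ the Bayes risk of $h\circ T$ is finite. A strict reverse inequality at every $\theta$ would therefore contradict (3). ∎

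### 2.2. Reduction to the unit square

**Lemma 2.6.** Take $k=1$ and let $\tau$ be stationary for the monotone estimator $T$. Let $F^{-1}$ and $G^{-1}$ be the quantile functions of $\theta$ and $X$ under $\tau$. There is a TP2 density $q$ on $(0,1)^2$ with uniform marginals such that $(F^{-1}(U),G^{-1}(V))$ is distributed as $(\theta,X)$ and
$$T(G^{-1}(V))=F^{-1}(V)\quad\text{a.s.}$$

*Proof.* Put $\bar f(x)=\int f(x\mid\theta)\,\tau(d\theta)$ and
$$q(u,v)=f\big(G^{-1}(v)\mid F^{-1}(u)\big)\big/\bar f\big(G^{-1}(v)\big),$$
with $q=0$ where the denominator is $0$ or $\infty$. This function is TP2. Since $0<\bar f(X)<\infty$ almost surely, integration shows that both marginals are uniform and that the joint distribution is as stated. Finally, $T\circ G^{-1}$ is nondecreasing and has distribution $\tau$, so it equals $F^{-1}$ almost everywhere. ∎

**Theorem 2.7.** There is an absolute even integer $m$ with the following property. For every TP2 density $q$ on $(0,1)^2$ with uniform marginals, there are jointly distributed points $(U_s,V_s)$, $s=0,\dots,m$, each with density $q$, such that almost surely
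$$U_s=U_{s-1}\ \ (s\text{ odd}),\qquad V_s=V_{s-1}\ \ (s\ge2\text{ even}),\qquad U_m=V_0 .$$

Theorem 2.4 follows by applying Lemma 2.6 and Theorem 2.7 independently in each coordinate. The dimension $k$ has no effect because the distributions in Theorem 2.7 are exact.

**Lemma 2.8.** It suffices to prove the analogue of Theorem 2.7, with one common $m$, for strictly positive TP2 probability matrices on $\{1,\dots,N\}^2$ with uniform marginals.

*Proof.* Integrating $q$ over the squares of the regular $N\times N$ grid and multiplying by $N$ gives a doubly stochastic TP2 matrix. Do the same for a normal copula with correlation close to 1. This second matrix is strictly positive and arbitrarily close to the identity. The product of the two matrices is strictly positive, doubly stochastic, and TP2 by the Cauchy–Binet formula.

Divide the product by $N$ and place its entries at the midpoints of the squares. We obtain distributions converging weakly to $q$. The laws of the corresponding sequences on $[0,1]^{2m+2}$ have a weakly convergent subsequence. The required equalities define a closed set, so the limit has all the required properties. ∎

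Throughout Sections 3 to 5, $q$ is the positive step density belonging to such a matrix. We call $u$ a *row*, $v$ a *column*, and $(u,v)$ the *edge* joining them. The random edge $e=(U,V)$ has density $q$, and $\mathrm E\ell$ means $\mathrm E\ell(e)$.

## 3. Crossing probabilities

Put $M(s,t)=\Pr(U\le s,\ V>t)$ and $\Phi(t)=M(t,t)$. The marginals are equal, so also $\Phi(t)=\Pr(V\le t<U)$.

**Lemma 3.1.** For $s\le x\le t$,
$$M(s,t)\,\Phi(x)\le M(s,x)\,M(x,t),\qquad M(s,t)\,(t-s)\le\Phi(s)\,\Phi(t).$$

*Proof.* Let $s\le s'$ and $t'\le t$. Integrate the TP2 inequality over the rows $(0,s]$, $(s,s']$ and the columns $(t',t]$, $(t,1)$. The result is equivalent to
$$M(s,t)\,M(s',t')\le M(s,t')\,M(s',t).$$
The choice $s'=t'=x$ gives the first inequality. For the second, take $s'=t$ and $t'=s$, and use $M(t,s)\ge t-s$. ∎

The function $\Phi$ is 1-Lipschitz, positive on $(0,1)$, and zero at both ends. Hence $t\mapsto t+\Phi(t)/4$ is an increasing homeomorphism of $[0,1]$ without interior fixed points. Let $(t_i)_{i\in\mathbb Z}$ be the orbit of $1/2$, and put
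$$\Phi_i=\Phi(t_i),\qquad I_i=(t_i,t_{i+1}],$$
$$A_i=\{(u,v):u\le t_i<v\},\qquad B_i=\{(u,v):v\le t_i<u\}.$$
The intervals $I_i$ partition $(0,1)$, and
$$|I_i|=\tfrac14\Phi_i,\qquad \sum_i\Phi_i=4,\qquad \tfrac34\le\Phi_{i+1}/\Phi_i\le\tfrac54,\qquad \Pr(A_i)=\Pr(B_i)=\Phi_i .$$
An edge in $A_i\cup B_i$ is said to *cross* $t_i$.

We shall twice use the following fact. If each term of a positive sequence is at least twice the preceding one, then
$$\sum_i\min(x_i,1/x_i)\le4.\tag{3.1}$$

**Lemma 3.2.** The following statements hold, and remain true with $A$ replaced by $B$.

1. $\Pr(A_i\cap A_{i+1})\ge\frac34\Phi_i$. For $t\in I_i$, both $\Pr(V\in I_i\mid U=t)$ and $\Pr(U\in I_i\mid V=t)$ are at most $1/3$.
2. $\sum_i\Phi_i\big(\mathrm E[\sqrt\ell\mid A_i]\big)^2\le55\,\mathrm E\ell$ for every Borel $\ell\ge0$.
3. $\Pr(A_j\cap A_l)\sum_{i=j}^l1/\Phi_i\le32$ for $j\le l$.

*Proof.* Transposing $q$ leaves $\Phi$ unchanged, so we treat only $A$. For $j\le l$ write $M_{jl}=M(t_j,t_l)=\Pr(A_j\cap A_l)$.

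(1) We have $M_{i,i+1}\ge\Phi_i-|I_i|=\frac34\Phi_i$. For $u,v\in I_i$, $u_0\le t_i$ and $v_0>t_{i+1}$,
$$q(u,v)\,q(u_0,v_0)\le q(u_0,v)\,q(u,v_0).$$
Integration over $u_0$ and $v_0$ gives $q(u,v)\le1/M_{i,i+1}$. Both conditional probabilities are therefore at most $|I_i|/M_{i,i+1}\le1/3$.

(2) Put $c_{jl}=M_{jl}/\sqrt{\Phi_j\Phi_l}\le1$. Lemma 3.1 gives $c_{jl}\le c_{ji}c_{il}$ for $j\le i\le l$. Since $M_{j,j+8}\le\Phi_i$ for $j\le i\le j+8$, we have $t_{j+8}-t_j\ge2M_{j,j+8}$. The second inequality of Lemma 3.1 then gives
$$c_{j,j+8}^2\le\tfrac12.\tag{3.2}$$
The numbers $c_{jl}$ are the inner products of the functions $1_{A_i}/\sqrt{\Phi_i}$ in $L^2(q)$. Their Gram matrix has row sums at most $16/(1-2^{-1/2})<55$, hence operator norm below 55. The resulting Bessel inequality, applied to $\sqrt\ell$, is (2).

(3) For $j\le i\le l$ put $x_i=M_{ji}/\Phi_i$ and $y_i=M_{il}/\Phi_i$. Both lie in $(0,1]$. By Lemma 3.1,
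$$M_{jl}/\Phi_i\le x_iy_i\le\min(x_i/y_i,\ y_i/x_i).$$
If $i+8\le l$, the same lemma gives
$$x_{i+8}\le x_i\,M_{i,i+8}/\Phi_{i+8},\qquad y_i\le y_{i+8}\,M_{i,i+8}/\Phi_i .$$
By (3.2), $y_i/x_i$ at least doubles when $i$ increases by 8. Apply (3.1) in each residue class modulo 8. ∎

Now regard $\ell\ge0$ as a cost on edges. For $g=(u,v)$ and $g'=(u',v')$ put
$$\Lambda(g,g')=\min\{\ell(u,v'),\ \ell(u',v)\}.$$
This is the cost of joining some end of $g$ to some end of $g'$ by one edge. Let $e'=(U',V')$ be an independent copy of $e$, and put
$$L_i=\mathrm E[\Lambda(e,e')\mid e\in A_i,\ e'\in B_i].$$

**Lemma 3.3.** $\sum_i\Phi_iL_i\lesssim \mathrm E\ell$.

*Proof.* Integrating over the level sets of $\ell$, we may assume that $\ell$ is the indicator of a set $H$. Choose a nondecreasing function $y$ on $(0,1)$ with
$$y(t)-y(s)=\sum_{i:\ s\le t_i<t}1/\Phi_i\qquad(s<t).$$
Put $\xi=y(\max(U,V'))$ and $\eta=y(\min(U',V))$. The event $\{e\in A_i,\ e'\in B_i\}$ says exactly that $\max(U,V')\le t_i<\min(U',V)$. Hence
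$$\sum_i\Phi_iL_i=\mathrm E\big[(\eta-\xi)_+\,\Lambda(e,e')\big].$$
Define a measure on $\mathbb R$, of total mass $2\Pr(H)$, by
$$\lambda(J)=\Pr\big(e\in H,\ y(\max(U,V))\in J\big)+\Pr\big(e\in H,\ y(\min(U,V))\in J\big).$$

Call $(J,J')$ a *separated pair* if $J$ and $J'$ are dyadic intervals of equal length, $J$ lies to the left of $J'$, and the gap between them has length $|J|$ or $2|J|$. We claim that for such a pair
$$\Pr(\xi\in J,\ \eta\in J',\ \Lambda=1)\le\min\big\{\lambda(J)\lambda(J'),\ (32/|J|)^2\big\}.\tag{3.3}$$
On this event $U<U'$ and $V'<V$. The joint density $q(U,V)q(U',V')$ is therefore at most $q(U,V')q(U',V)$, which gives the first bound.

For the second bound, note that the jump intervals $[y(t_i),y(t_i+)]$ tile $\mathbb R$. Let $j,\dots,l$ be the indices of those which meet the open gap. Then $\sum_{i=j}^l1/\Phi_i\ge|J|$. The event in (3.3) implies $e\in A_j\cap A_l$ and $e'\in B_j\cap B_l$. Lemma 3.2(3) and independence give the second bound.

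Any two numbers $\xi<\eta$ lie in a separated pair with $\eta-\xi\le4|J|$: take the largest scale at which their dyadic intervals are neither equal nor adjacent. Each interval belongs to at most four separated pairs, and $\lambda(J)\lambda(J')$ is at most the larger of the two squares. With $x_J=|J|\lambda(J)/32$, (3.3) gives
$$\sum_i\Phi_iL_i\le16\sum_J|J|\min\{\lambda(J)^2,(32/|J|)^2\}=512\sum_{J:\,\lambda(J)>0}\lambda(J)\min(x_J,1/x_J).$$
Along the dyadic intervals containing a given point, $x_J$ at least doubles from each interval to its parent. By (3.1), the last sum is at most $4\lambda(\mathbb R)=8\Pr(H)$. ∎

## 4. Short walks

A *walk* moves along edges, alternately visiting rows and columns. Its length is its number of edges. Its cost $\ell(C)$ is the sum of the costs of these edges, counted with multiplicity. Row $t$ and column $t$ are different vertices, and our aim is to connect them.

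**Lemma 4.1.** Let $\ell\ge0$ be bounded and Borel. One can choose at random, independently of $e$, rows $z_i$ and the following walks:

- for every edge $g$ crossing $t_i$, a *spoke* $S_i(g)$ of length at most 4 from one of the ends of $g$ to $z_i$;
- a *link* $Z_i$ of length at most 5 from $z_i$ to $z_{i+1}$;
- for every $t\in I_i$, walks $Y(t)$ and $Y'(t)$ of length at most 10, leading to $z_i$ from row $t$ and from column $t$ respectively.

The choice can be made so that
$$\sum_i\mathrm E\big[\ell(S_i(e));\,e\in A_i\cup B_i\big]+\sum_i\Phi_i\,\mathrm E\ell(Z_i)+\int_0^1\mathrm E\big[\ell(Y(t))+\ell(Y'(t))\big]dt\ \lesssim\ \mathrm E\ell .$$

*Proof.* Put $\sigma_i=\mathrm E[\sqrt\ell\mid A_i]$ and $\sigma_i'=\mathrm E[\sqrt\ell\mid B_i]$. Draw edges $a_i$ and $b_i$, all independently, from $q$ conditioned respectively on
$$A_i\cap A_{i+1}\cap\{\sqrt\ell\le4\sigma_i\}\qquad\text{and}\qquad B_i\cap\{\sqrt\ell\le4\sigma_i'\}.$$
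By Markov's inequality and Lemma 3.2(1), both sets have probability at least $\Phi_i/2$. Thus the law of $a_i$ has density at most 3 with respect to each of $q(\cdot\mid A_i)$ and $q(\cdot\mid A_{i+1})$. The law of $b_i$ has density at most 2 with respect to $q(\cdot\mid B_i)$.

Let $z_i$ be the row of $a_i$, and put $\kappa_i=\ell(a_i)+\ell(b_i)+\Lambda(a_i,b_i)$. By Lemmas 3.2(2) and 3.3,
$$\sum_i\Phi_i\,\mathrm E\kappa_i\lesssim\sum_i\Phi_i(\sigma_i^2+\sigma_i'^2+L_i)\lesssim \mathrm E\ell .$$

*Spokes.* If $g\in B_i$, join an end of $g$ to an end of $a_i$, and traverse $a_i$ if necessary. This costs at most $\Lambda(a_i,g)+\kappa_i$. If $g\in A_i$, join an end of $g$ to an end of $b_i$, traverse $b_i$ if necessary, and follow $S_i(b_i)$. This costs at most $\Lambda(g,b_i)+\kappa_i$. The $i$-th term of the first sum is therefore $\lesssim\Phi_i(L_i+\mathrm E\kappa_i)$.

*Links.* The edge $a_i$ crosses $t_{i+1}$. Start at $z_i$, traverse $a_i$ if necessary, and follow $S_{i+1}(a_i)$. The expected cost is $\lesssim \mathrm E\kappa_i+L_{i+1}+\mathrm E\kappa_{i+1}$. Consecutive $\Phi_i$ are comparable, so the second sum is $\lesssim \mathrm E\ell$.

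*Rows and columns.* For $t\in I_i$, draw an edge $g$ from $q(\cdot\mid U=t,\ V\notin I_i)$. It crosses $t_i$ or $t_{i+1}$. Start at row $t$, traverse $g$ if necessary, and follow the corresponding spoke. If it ends at $z_{i+1}$, return along $Z_i$. This defines $Y(t)$.

By Lemma 3.2(1), for uniform $t$ the edge $g$ has density at most $\frac32q$. Hence $\int \mathrm E\ell(Y(t))\,dt$ is bounded by a constant times $\mathrm E\ell$ plus a constant times the first two sums. Columns are treated in the same way. ∎

For a real function $\omega$ on edges, let $\omega(C)$ denote the *signed* sum along a walk. An edge counts positively when traversed from row to column, and negatively otherwise.

**Lemma 4.2.** Let $\ell\ge0$ and $\omega$ be bounded Borel functions. Suppose that $|\omega(C)|\le\ell(C)$ for every closed walk of length at most 50. Then there is a random walk $\Gamma$ of length at most 20, from row $t$ to column $t$ with $t$ uniform, such that
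$$\mathrm E\ell(\Gamma)\lesssim \mathrm E\ell,\qquad|\mathrm E\omega(\Gamma)-\mathrm E\omega(e)|\lesssim \mathrm E\ell .$$

*Proof.* Let $\Gamma$ be $Y(t)$ followed by $Y'(t)$ reversed. The first bound is contained in Lemma 4.1. Since $U$ and $V$ are both uniform,
$$\mathrm E\omega(\Gamma)=\mathrm E\big[\omega(Y(U))-\omega(Y'(V))\big].\tag{4.1}$$

Given $e$, make a list of walks. Begin with $Y(U)$. Continue with the spokes $S_i(e)$ for the points $t_i$ crossed by $e$, in the order from $U$ to $V$. End with $Y'(V)$. Each walk in the list starts at an end of $e$, and consecutive walks finish at rows $z_i$ with equal or adjacent indices.

From two consecutive walks form a *piece*: follow the first, follow the link in the appropriate direction if the indices differ, and follow the second backwards. A piece has length at most 25. The spokes cancel in the signed sum over all pieces, which equals
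$$\omega(Y(U))-\omega(Y'(V))+\sum_i\omega(Z_{i-1})\big(1_{A_i}(e)-1_{B_i}(e)\big).\tag{4.2}$$
The last sum has expectation zero, because $\Pr(A_i)=\Pr(B_i)$ and the links are independent of $e$. It is absolutely integrable because $\sum\Phi_i=4$.

Each piece is either closed or joins the two ends of $e$. Pieces of the second kind alternate in direction. Their number is odd, and the first runs from row $U$ to column $V$. Close this first one by traversing $e$ backwards, and join the others in consecutive pairs. We obtain closed walks of length at most 50 which use every piece once and $e$ once. By the hypothesis, (4.2) differs from $\omega(e)$ by at most
$$\ell(e)+2\ell(Y(U))+2\ell(Y'(V))+\sum_{i:\ e\text{ crosses }t_i}\big[2\ell(S_i(e))+\ell(Z_{i-1})\big].$$
By Lemma 4.1 the expectation of this expression is $\lesssim \mathrm E\ell$. Together with (4.1), this proves the second bound. ∎

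## 5. Exact couplings

The edges of $\Gamma$ do not have distribution $q$, and even a small discrepancy could be amplified in $k$ coordinates. We now obtain exact distributions by linear programming.

In this section edges are the $N^2$ squares of the grid, and $q$ is their probability distribution. Functions on these edges are regarded as step functions when Lemma 4.2 is applied.

**Definition 5.1.** For even $s$, a coupling of $q$ with itself is *$s$-reachable* if it is the law of $(e_0,e_s)$ for a sequence $e_0,\dots,e_s$ such that every $e_i$ has law $q$, odd steps preserve the row, and even steps preserve the column.

Suppose that $g,g',g''$ are jointly distributed, $(g,g')$ is $s$-reachable, and $(g',g'')$ is $s'$-reachable. Then $(g,g'')$ is $(s+s')$-reachable, since the two connecting sequences can be inserted conditionally on their endpoints.

Choose a uniform index $t$. Given $t$, draw independently an edge $e^*$ in column $t$ and an edge $e$ in row $t$, using the conditional laws of $q$. Let $\gamma$ be the law of $(e^*,e)$. To prove Theorem 2.7 it suffices to show that $\gamma$ is $m$-reachable.

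A *chain* is a sequence $C=(g_1,\dots,g_j)$, $2\le j\le50$, in which consecutive edges share a row or a column. Repetitions are allowed, and $g_j$ need not meet $g_1$. Write $[\,\cdot\,]$ for a unit point mass. The *shift* and the *load* of $C$ are
$$\operatorname{sh}(C)=[g_1,g_2]+\dots+[g_{j-1},g_j]+[g_j,g_1],\qquad \operatorname{ld}(C)=[g_1]+\dots+[g_j].$$
Extend both linearly to nonnegative weights $\mu$ on the finite set of chains. Both marginals of $\operatorname{sh}(\mu)$ equal $\operatorname{ld}(\mu)$.

**Lemma 5.2.** If $\operatorname{ld}(\mu)\le q$, the coupling of $q$ with itself that agrees with $\operatorname{sh}(\mu)$ off the diagonal is 100-reachable.

*Proof.* Put mass $\mu(C)$ at each position of each chain $C$, and keep the remaining mass $q-\operatorname{ld}(\mu)$ fixed. The cyclic shift of the positions of $C$ is a product of at most 49 transpositions of consecutive positions. Allot two steps to each transposition. Perform it in the odd step if the two edges share a row, and in the even step otherwise. Every position carries the same mass at all times, so the edge distribution is always $q$. ∎

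**Lemma 5.3.** There is an absolute integer $K$ such that, for some nonnegative weights $\mu^+$ and $\mu^-$,
$$\gamma=\operatorname{sh}(\mu^+)-\operatorname{sh}(\mu^-)\ \text{ off the diagonal},\qquad \operatorname{ld}(\mu^+)+\operatorname{ld}(\mu^-)\le Kq .$$

*Proof.* The off-diagonal parts of the differences allowed by the load constraint form a polytope. Let $\varphi$ be a function of two edges which vanishes on the diagonal. By linear programming duality, the maximum of its integral over the polytope is the minimum of $K\,\mathrm E\ell$ over all $\ell\ge0$ satisfying
$$|\varphi(g_1,g_2)+\dots+\varphi(g_j,g_1)|\le\ell(g_1)+\dots+\ell(g_j)\quad\text{for every chain.}\tag{5.1}$$
By separation, it is enough to show that (5.1) implies $|\mathrm E\varphi(e^*,e)|\lesssim \mathrm E\ell$.

For an edge $g$, let $\alpha(g)$ be the conditional mean of $\varphi(e,g)$ given that $e$ lies in the row of $g$. Define $\beta(g)$ in the same way with the column of $g$. Put
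$$\omega=\alpha-\beta,\qquad \ell_1(g)=\ell(g)+\mathrm E[\ell\mid\text{row of }g]+\mathrm E[\ell\mid\text{column of }g].$$
Then $\mathrm E\ell_1=3\,\mathrm E\ell$. Two edges drawn independently from the same random row are exchangeable. Hence (5.1) with $j=2$ gives $|\mathrm E\alpha|\le \mathrm E\ell$. Similarly $|\mathrm E\beta|\le \mathrm E\ell$.

Let $g$ and $g'$ share a row. Apply (5.1) to $(e,g,g')$ and to $(e,g')$, subtract, and average over $e$ in that row. This gives
$$|\varphi(g,g')-\alpha(g')+\alpha(g)|\le2\ell_1(g)+2\ell_1(g').\tag{5.2}$$
The same holds with $\beta$ when the edges share a column.

Sum these inequalities around a closed walk $C$ of length at most 50. The terms in $\alpha$ and $\beta$ combine into $\omega(C)$. Together with (5.1), this yields $|\omega(C)|\le5\ell_1(C)$. Thus Lemma 4.2 applies with cost $5\ell_1$. Since $|\mathrm E\omega(e)|\le2\,\mathrm E\ell$, it provides a walk $\Gamma=(g_1,\dots,g_j)$ from row $t$ to column $t$ with
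$$\mathrm E\ell_1(\Gamma)+|\mathrm E\omega(\Gamma)|\lesssim \mathrm E\ell .$$

Draw $e$ in row $t$ and $e^*$ in column $t$ as in the definition of $\gamma$. Applying (5.1) and (5.2) to the chain $(e,g_1,\dots,g_j,e^*)$ gives
$$\big|\varphi(e^*,e)+\omega(\Gamma)-\alpha(e)+\beta(e^*)\big|\le5\big[\ell_1(e)+\ell_1(\Gamma)+\ell_1(e^*)\big].$$
Both $e$ and $e^*$ have law $q$. Taking expectations gives $|\mathrm E\varphi(e^*,e)|\lesssim \mathrm E\ell$. ∎

*Proof of Theorem 2.7.* Put $\varepsilon=1/(K+1)$. Define a distribution on triples of edges as the sum of three measures:

- $\varepsilon\gamma(g,g')$ on the triples $(g,g',g')$;
- $\varepsilon\operatorname{sh}(\mu^-)(g,g')$ on the triples $(g,g',g)$;
- $(1-\varepsilon)q(g)-\varepsilon\operatorname{ld}(\mu^-)(g)$ on the triples $(g,g,g)$.

The third measure is nonnegative by Lemma 5.3. All three entries of the triple have law $q$.

Off the diagonal, the law of the first two entries equals $\varepsilon\operatorname{sh}(\mu^+)$. The law of the last two equals $\varepsilon$ times the shift of the reversed chains of $\mu^-$. Both couplings are 100-reachable by Lemma 5.2. Hence the law of the first and third entries is 200-reachable. This law is
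$$\varepsilon\gamma+(1-\varepsilon)\operatorname{diag}(q),\tag{5.3}$$
where $\operatorname{diag}(q)$ is the law of $(e,e)$.

Finally take $(e^*,e)\sim\gamma$ and an independent uniform $J\in\{1,\dots,K+1\}$. For $i=0,\dots,K+1$, put $g_i=e^*$ if $i<J$ and $g_i=e$ otherwise. Every consecutive pair has law (5.3), and the endpoints have law $\gamma$. Thus $\gamma$ is $m$-reachable with $m=200(K+1)$. Lemma 2.8 completes the proof. ∎

## 6. Monotone functions of the parameter

A draw from the posterior distribution has exactly twice the minimum Bayes risk under squared error. This fact is used by Blau and Michaeli [1], and Freirich, Michaeli and Meir [8] improve on such a draw by optimal transport. For $k=1$ and $h(\theta)=\theta$, the inequality below is that comparison applied to the stationary prior.

**Theorem 6.1.** Consider a truncated monotone problem, a monotone estimator $T$, and a stationary prior $\tau$. Let $h:\Theta\to\mathbb R$ be Borel and monotone in each coordinate, with the direction depending only on the coordinate. For squared error loss,
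$$r(\tau,h\circ T)\le2\inf_\delta r(\tau,\delta).$$
Hence no rule satisfies $R(\theta,\delta)<\frac12R(\theta,h\circ T)$ for all $\theta$. The factor 2 is best possible, even for the MLE of $\theta$ in the truncated binomial problem.

*Proof.* Apply Lemma 2.6 in each coordinate, so that $U$ and $V$ are now vectors. Let $\tilde U$ be a conditionally independent copy of $U$ given $V$. Put $\psi(u)=h(F_1^{-1}(u_1),\dots,F_k^{-1}(u_k))$, a bounded function.

Let $a$ and $b$ be bounded nondecreasing functions on $(0,1)$. By TP2, $\bar a(v)=\mathrm E[a(U_j)\mid V_j=v]$ has a nondecreasing version. Since $V_j$ and $\tilde U_j$ are both uniform, the rearrangement inequality gives
$$\mathrm E\,a(U_j)b(V_j)=\mathrm E\,\bar a(V_j)b(V_j)\ge \mathrm E\,\bar a(V_j)b(\tilde U_j)=\mathrm E\,a(U_j)b(\tilde U_j).$$
The same holds if both functions are nonincreasing.

Replace $V_j$ by $\tilde U_j$ one coordinate at a time, conditioning on all other coordinates. This gives $\mathrm E\psi(U)\psi(V)\ge \mathrm E\psi(U)\psi(\tilde U)$. The vectors $V$ and $\tilde U$ have the same law, so for every $\delta$
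$$r(\tau,h\circ T)=\mathrm E\big(\psi(V)-\psi(U)\big)^2\le \mathrm E\big(\psi(\tilde U)-\psi(U)\big)^2=2\,\mathrm E\operatorname{Var}(\psi(U)\mid V)\le2\,r(\tau,\delta).$$
Sharpness follows from the next example. ∎

**Example 6.2.** Take the truncated binomial problem with $n=1$. Put $a=P-\frac12$ and $\vartheta=\theta-\frac12$. The MLE $d_1$ takes the values $\frac12\pm a$, and the rule $d_4$ of [16] takes the values $\frac12\pm2a^2$. Their risks are
$$R(\theta,d_1)=a^2+(1-4a)\vartheta^2,\qquad R(\theta,d_4)=4a^4+(1-8a^2)\vartheta^2 .$$
Both are affine in $\vartheta^2$. The ratio $R(\theta,d_4)/R(\theta,d_1)$ equals $4a^2\le P$ at $\vartheta=0$ and equals $P$ at $|\vartheta|=a$. Therefore
$$R(\theta,d_4)\le P\,R(\theta,d_1)\qquad\text{for all }\theta\in[1-P,P].$$
As $P\downarrow\frac12$, the rule $d_4$ approaches the largest uniform improvement allowed by Theorem 6.1.

## 7. Other parameter spaces

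In both examples the observations are independent and come from exponential families, $h$ is monotone, and the loss is squared error. Only the assumption on $\Theta$ fails.

**Example 7.1 (one-sided truncation).** Let $X\sim N(\theta,1)$ with $\theta\ge0$, and let $h(\theta)=e^{c\theta}$ with $c>0$. The MLE $e^{c\max(X,0)}$ has expectation at least $e^{c\theta+c^2/2}$. Its risk is therefore at least $e^{2c\theta}(e^{c^2/2}-1)^2$. The constant rule 1 has risk at most $e^{2c\theta}$. The uniform improvement is unbounded as $c\to\infty$.

**Example 7.2 (a hyperplane section of a box).** Let $X_0\sim B(n;\theta_0)$ and $X_j\sim B(1;\theta_j)$ for $j=1,\dots,k$, where $\sqrt k>3n$. We estimate $\theta_0$ on the compact convex set
$$\Theta=\Big\{\theta\in[\tfrac14,\tfrac34]^{k+1}:\ \theta_0-\tfrac12=k^{-1/2}\sum_{j=1}^k(\theta_j-\tfrac12)\Big\}.$$

Put $S=k^{-1/2}\sum_{j=1}^k(2X_j-1)$. If $S\ge1$, the MLE has $\hat\theta_0=\frac34$. Otherwise the constraint would force some $j$ to have $X_j=1$ and $\hat\theta_j<\frac34$. Increasing this coordinate, and adjusting $\hat\theta_0$ accordingly, would raise the log likelihood at a rate of at least $\frac43-4n/\sqrt k>0$. By symmetry, $S\le-1$ implies $\hat\theta_0=\frac14$.

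For every $\theta\in\Theta$, the mean of $S$ lies in $[-\frac12,\frac12]$ and its variance lies in $[\frac34,1]$. The standard normal tail beyond $\sqrt3$ exceeds $1/25$. By the Berry–Esseen theorem, for large $k$ each of the events $S\ge1$ and $S\le-1$ has probability at least $1/25$, uniformly in $\theta$. One of them produces an error of at least $\frac14$.

The MLE of $\theta_0$ therefore has risk at least $1/400$ everywhere. The trimmed proportion $X_0/n$ has risk at most $1/(4n)$. The uniform improvement is at least $n/100$, which is unbounded.

Thus Corollary 2.5 does not extend to all compact convex parameter spaces in the binomial model. We have not determined the least $m$ in Theorem 2.4, nor the best factor for squared error when $h$ is not monotone.
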